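# Harmless Shape Restrictions in Constrained Local Polynomial Regression: Three Coefficients Are the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma (2011) uses empirical likelihood to impose bounds on a regression function and its first two derivatives, and finds in simulations that a bound on one curve can improve the estimate of another. We determine how far a guarantee of this kind can go. Call a restricted estimator *harmless* if, for every linear combination of the coefficients and every parameter value satisfying the restriction, its absolute error is stochastically no larger than that of the unrestricted estimator. In the Gaussian limit problem, we prove that projection in the inverse-covariance metric is harmless for every closed convex restriction on at most three coefficients. Consequently, with centered estimating equations and undersmoothing, a true convex restriction never raises the asymptotic error probabilities or mean squared errors of the local quadratic estimator. With four coefficients, the Gaussian problem has restrictions under which **no** estimator that obeys them is harmless. Four sign restrictions on weakly correlated coefficients suffice. For $r\ge4$ restricted coefficients, the largest factor by which the projection multiplies a mean squared error lies between $r/4$ and $(r+1)/4$. An option pricing example shows that the centering cannot be dropped.

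**Key Words:** Constrained Nonparametric Regression, Empirical Likelihood, Stochastic Domination, Convex Projection, State-Price Density.

**JEL Classification Numbers:** C13, C14, C58.

## 1 Introduction

A researcher who imposes a correct shape restriction expects the estimates to be at least as accurate as before. For a single bounded parameter this is clear, since moving an estimate back to the bound moves it toward the truth. When several quantities are estimated jointly, however, correcting one of them moves all the others, and on a given sample it can move them the wrong way.

This is the situation in Ma (2011), whose work builds on Hall and Huang (2001) and Aït-Sahalia and Duarte (2003). The constrained local quadratic (CLQ) estimator proposed there uses one set of empirical likelihood (EL) weights to adjust the estimates of $m(x)$, $m'(x)$ and $m''(x)$. Ma's asymptotic theory covers slack restrictions, which have no first-order effect. The gains near the bounds are documented by simulation, and the comparison of mean squared errors (MSE) is left open. We make this comparison, and we ask whether EL or any other method can extend the conclusion to more curves.

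The underlying parametric question goes back to Rothenberg (1973): does a true convex restriction on a normal mean improve the estimate of every linear combination? Rueda and Salvador (1995) give positive results for one or two linear inequalities. Kelly (1989) and Hwang and Peddada (1994) prove stochastic domination for individual coordinates under certain order restrictions, while Lee (1988) shows failure for large tree orders. For independent nonnegative means, Shinozaki and Chang (1999) show that MSE domination fails once there are five means. Fernández, Rueda and Salvador (1999, 2000) study circular cones and orthants, and Iwasa and Moritani (2002) compare concentration probabilities. To our recollection, domination in the plane and failure of the projection in four dimensions both appear in this literature, and we claim neither as new.

Recent work confirms that interacting restrictions are delicate. Freyberger and Kappenberg (2026) prove a local no-harm guarantee for inverse-covariance projection, and show by a five-dimensional example that it need not survive several interacting inequalities. Al-Ghattas (2026) shows that tightening a true convex restriction can increase risk.

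We prove two results that, to our knowledge, are new.

First, projection is harmless in three dimensions for every closed convex set, every covariance matrix, every position of the truth in the set and every linear combination (Theorem 1). The statement holds for all unimodal elliptical distributions. The proof divides space into half-planes and applies Archimedes' theorem that the area of a spherical zone depends only on its height. Since a local quadratic has exactly three coefficients, this settles the asymptotic MSE comparison for the centered CLQ estimator (Theorem 2).

Second, three is the limit for every method (Theorem 3). The counterexamples cited above concern particular estimators, and leave open whether a better rule could avoid the damage. We show that, on a cone, harmlessness at distant parameter values forces a pointwise inequality on the rule. In four dimensions this inequality can be incompatible with harmlessness at the vertex.

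We also determine the worst-case MSE ratio of the projection, in every dimension, to within an additive $1/4$ (Theorem 4).

Section 2 defines the estimators and the criterion. Section 3 states the results, and Section 4 applies them to option prices. Section 5 concludes. All proofs are in the Appendix.

## 2 Constrained Local Polynomial Regression and Harmless Adjustments

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y=m(X)+\sigma(X)e$, $E(e|X)=0$ and $E(e^2|X)=1$. The density of $X$ is $f$. We work at a fixed location $x$.

### 2.1 The Local Polynomial Estimator

A local polynomial with $d$ coefficients estimates
$$\beta^0=\big(m(x),m'(x),\dots,m^{(d-1)}(x)/(d-1)!\big)^\intercal .$$
For a kernel $K$ and a bandwidth $h$, put $N=nh$, $T_i=(X_i-x)/h$, $\pi(t)=(1,t,\dots,t^{d-1})^\intercal$ and $H=\mathrm{diag}(1,h,\dots,h^{d-1})$. Define
$$S_n=\frac1N\sum_{i=1}^nK(T_i)\pi(T_i)\pi(T_i)^\intercal,\qquad w_i=S_n^{-1}\pi(T_i)K(T_i).$$
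The unrestricted estimator is $\widehat\beta=H^{-1}N^{-1}\sum_iw_iY_i$ (Fan and Gijbels, 1996).

### 2.2 Empirical Likelihood under a Convex Restriction

We consider two systems of estimating functions. The *centered* system is
$$g_i(\beta)=w_i\{Y_i-\pi(T_i)^\intercal H\beta\}.\tag{1}$$
The *uncentered* system has components
$$g_{ij}(\beta)=w_{ij}\{Y_i-(X_i-x)^j\beta_j\},\qquad j=0,\dots,d-1.\tag{2}$$
For $d=3$, system (2) is Ma's, up to a common scalar factor. Both systems satisfy $\sum_ig_i(\widehat\beta)=0$. For either one, let
$$l_n(\beta)=\inf\Big\{-\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_ig_i(\beta)=0\Big\},$$
with $\inf\emptyset=\infty$.

Given a nonrandom closed convex set $\mathcal B_n$, the constrained estimator $\widetilde\beta$ minimizes $l_n$ over $\mathcal B_n$. Bounds on the individual curves make $\mathcal B_n$ a box. Dependence on $n$ allows restrictions that nearly bind. We write
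$$\widehat u=\sqrt NH(\widehat\beta-\beta^0),\qquad \widetilde u=\sqrt NH(\widetilde\beta-\beta^0),\qquad \Theta_n=\sqrt NH(\mathcal B_n-\beta^0).$$

### 2.3 The Comparison Criterion

In the limit problem we observe $Z\sim N(\theta,\Sigma)$, with $\Sigma$ known and positive definite, and $\theta$ lies in a closed convex set $\Theta\subseteq\mathbb R^d$. An *adjustment* is any estimator $\delta$ based on $Z$, possibly randomized, with values in $\Theta$. It is *harmless* if
$$P_\theta\big(|a^\intercal(\delta-\theta)|>t\big)\le P_\theta\big(|a^\intercal(Z-\theta)|>t\big)\quad\text{for all }a\in\mathbb R^d,\ t>0,\ \theta\in\Theta.\tag{3}$$
This is stochastic domination in the sense of Hwang (1985), required of every linear combination. It means that no nondecreasing loss of the absolute error has its expectation increased.

The leading adjustment is the projection
$$\Pi^\Sigma_\Theta(z)=\arg\min_{u\in\Theta}\,(z-u)^\intercal\Sigma^{-1}(z-u).$$
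We say that $\Theta$ has *rank at most $r$* if $\Theta=\{u:Au\in\Theta'\}$ for an $r\times d$ matrix $A$ and a closed convex set $\Theta'$. The number of inequalities defining $\Theta'$ is unrestricted.

## 3 Analysis of the Constrained Estimators

We first reduce EL to a projection, under the following conditions.

**Assumption 1** *$K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.*

**Assumption 2** *The support of $X$ is an interval, and $x$ is an interior point or an endpoint. In a neighborhood of $x$ within the support, $f$ and $\sigma$ are continuous and positive, $m$ has $d$ continuous derivatives, and $E(|Y|^{2+\gamma}\mid X)$ is bounded for some $\gamma>0$.*

**Assumption 3** *$nh\to\infty$ and $nh^{2d+1}\to0$.*

For $d=3$, the last condition is Ma's undersmoothing condition. Let $S=\int\pi\pi^\intercal K$ and $S^*=\int\pi\pi^\intercal K^2$, with integration over $[-1,1]$ at an interior point and over the appropriate half at an endpoint. In the regression problem,
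$$\Sigma=\frac{\sigma^2(x)}{f(x)}S^{-1}S^*S^{-1}.$$

**Lemma 1** *Suppose that Assumptions 1–3 hold and $\beta^0\in\mathcal B_n$. Then $\widehat u\xrightarrow{d}N(0,\Sigma)$, the estimator $\widetilde\beta$ exists with probability tending to one, and*
$$\widetilde u=\Pi^\Omega_{\Theta_n}(\widehat u)+o_p(1).$$
*For system (1), $\Omega=\Sigma$. For system (2),*
$$\Omega_{jk}=\Sigma_{jk}\big(1+\kappa\,\mathbf 1\{j\ge1,\,k\ge1\}\big),\qquad \kappa=m^2(x)/\sigma^2(x).\tag{4}$$

**Remark 1** *Projection limits are standard for constrained estimators (Andrews, 1999; Moon and Schorfheide, 2009). The extra term in (4) already appears in Ma's Lemma 3. It has no first-order effect on the estimator when the restrictions are slack.*

The next two lemmas contain the geometry. Fix $t>0$. For $s\ge0$ and $\rho\ge0$, define
$$z_-(\rho)=-(1+s^2)t-s\rho,\qquad z_+(\rho)=\min_{0\le\tau\le s}\{(1+\tau^2)t-\tau\rho\},\tag{5}$$
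and let
$$B_s=\{(z,\rho):\rho\ge0,\ z_-(\rho)\le z\le z_+(\rho)\}.$$

**Lemma 2** *Let $\Theta\subseteq\mathbb R\times\mathbb R^{d-1}$ be closed and convex. Suppose that $(-s,\nu)$ is an outer normal of $\Theta$ at $(0,y_0)\in\Theta$, where $s\ge0$ and $\|\nu\|=1$. If $(z,\rho)\in B_s$, then the Euclidean projection of $(z,y_0+\rho\nu)$ onto $\Theta$ has first coordinate in $[-t,t]$.*

**Lemma 3** *Let $s\ge0$ and $R>0$. The set*
$$\big\{z\in[-R,R]:\ (z,\sqrt{R^2-z^2})\in B_s\big\}$$
*equals $[-R,R]$ if $R\le t$, and contains an interval of length $2t$ if $R>t$.*

**Remark 2** *The unrestricted error is at most $t$ on the interval $[-t,t]$. The two lemmas show that, on each semicircle, the restriction may shift this interval but cannot shorten it. On a sphere in three dimensions, Archimedes' theorem says that such a shift loses no area. In higher dimensions area concentrates near the equator, and a shift does lose area.*

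**Theorem 1** *Let $\Theta\subseteq\mathbb R^d$ be closed and convex. The projection $\delta=\Pi_\Theta^\Sigma(Z)$ satisfies (3) in each of the following cases:*

*(i) $d\le3$, and $Z$ has density $\psi\big((z-\theta)^\intercal\Sigma^{-1}(z-\theta)\big)$ for a nonincreasing function $\psi$;*

*(ii) $d$ is arbitrary, $Z\sim N(\theta,\Sigma)$, and $\Theta$ has rank at most three.*

**Theorem 2** *Suppose that Assumptions 1–3 hold, and that each $\mathcal B_n$ contains $\beta^0$ and has rank at most three. The rank condition is automatic for the local quadratic estimator. Then, for the centered system, every $a\in\mathbb R^d$ and every $t>0$,*
$$\limsup_{n\to\infty}P(|a^\intercal\widetilde u|>t)\le\lim_{n\to\infty}P(|a^\intercal\widehat u|>t).\tag{6}$$
*The same holds for the uncentered system if $m(x)=0$.*

**Remark 3** *Define the asymptotic MSE of $a^\intercal\widetilde u$ as $\lim_{M\to\infty}\limsup_nE\min\{(a^\intercal\widetilde u)^2,M\}$. Integrating (6) shows that it is at most $a^\intercal\Sigma a$, the unrestricted value. This covers each curve and each linear combination, whichever bounds are binding or nearly binding.*

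We now turn to the lower bound, which concerns all adjustments in the Gaussian problem.

**Lemma 4** *Let $\Theta$ be a closed convex cone and $Z\sim N(\theta,\Sigma)$. Suppose that an adjustment satisfies (3) with the right side multiplied by a finite constant. Then, almost surely,*
$$v^\intercal\Sigma^{-1}(\delta-Z)\ge0\quad\text{for all }v\in\Theta.\tag{7}$$
*The projection also satisfies (7).*

**Theorem 3** *Let $d\ge4$ and $Z\sim N(\theta,\Sigma)$.*

*(i) For every $\Sigma$ and every $a\ne0$, there is a closed convex cone $\Theta$ for which every adjustment satisfying (7) has*
$$E_0(a^\intercal\delta)^2>\frac d4\,a^\intercal\Sigma a.$$

*(ii) There are absolute constants $\epsilon_0,t_0>0$ with the following property. Suppose that four coordinates $Z_1,\dots,Z_4$ have unit variances and correlations of absolute value at most $\epsilon_0$, and let $\Theta=\{\theta:\theta_1,\dots,\theta_4\ge0\}$. Then every adjustment satisfying (7) has*
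$$P_0(\delta_1+\dots+\delta_4>t_0)>P_0(|Z_1+\dots+Z_4|>t_0).$$

*In both cases no harmless adjustment exists.*

**Remark 4** *Theorems 1 and 3 show that, for any given $\Sigma$, every closed convex subset of $\mathbb R^d$ admits a harmless adjustment if and only if $d\le3$. In a fixed-design polynomial regression with Gaussian errors of known variance, the least squares estimator is sufficient. In that model Theorem 3 therefore covers every estimator with values in $\Theta$.*

**Remark 5** *Lemma 4 uses (3) at large thresholds, a device familiar from the study of universal domination (Brown and Hwang, 1989). Theorem 3 does not exclude a rule that is required to match only the unrestricted MSE, or the error probability at a single threshold.*

Our last result measures the cost of going beyond three. Let $\Lambda_r$ be the supremum of
$$\frac{E_\theta\{a^\intercal(\Pi_\Theta^\Sigma(Z)-\theta)\}^2}{a^\intercal\Sigma a}$$
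over all Gaussian problems in which $\Theta$ has rank at most $r$, all $\theta\in\Theta$ and all $a\neq0$.

**Theorem 4** *We have $\Lambda_r=1$ for $r\le3$, and*
$$\frac r4<\Lambda_r\le\frac{r+1}4\qquad\text{for }r\ge4.$$

## 4 Application: Option Prices and the State-Price Density

### 4.1 The No-Arbitrage Bounds

Let $m(x)$ be the price of a call with strike $x$, let $F$ be the forward price, and let $D$ be the discount factor. The restrictions used by Ma are
$$D(F-x)^+\le\beta_0\le DF,\qquad -D\le\beta_1\le0,\qquad\beta_2\ge0.$$
They form a box in $\mathbb R^3$, so Theorem 2 applies. At an interior strike, the slope estimate is asymptotically independent of the other two. At the ends of the strike range, where Ma reports the gains, all three estimates interact. With the uniform kernel, their limiting correlations have absolute values $\sqrt3/2$, $\sqrt5/3$ and $\sqrt{15}/4$.

Theorem 2 also gives a simple confidence interval. The state-price density at $x$ is $2\beta^0_2/D$. Let $\widehat\Sigma_{22}$ be consistent, and let $c_\alpha$ be the standard normal $(1-\alpha/2)$ quantile. For the centered estimator,
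$$\frac2D\left(\widetilde\beta_2\pm c_\alpha\sqrt{\widehat\Sigma_{22}/(nh^5)}\right)$$
has asymptotic coverage at least $1-\alpha$. One does not need to know which bounds bind, although the limit distribution depends on this.

### 4.2 Centering Cannot Be Dropped

For an option without time value, $m(x)=D(F-x)$ and all three lower bounds hold with equality. The price can then be large relative to the noise, so that $\kappa$ in (4) is large.

**Example 1** *Take $d=3$, an interior point and the uniform kernel, under Assumptions 1–3. Impose three lower bounds that hold with equality at $\beta^0$, and use the uncentered system. For all sufficiently large $\kappa$, the asymptotic MSE of*
$$\widetilde u_0/\sqrt{\Sigma_{00}}+\widetilde u_2/\sqrt{\Sigma_{22}}$$
*exceeds $0.6$. The unrestricted value is $2-2\sqrt5/3<0.51$.*

By Theorem 2, replacing (2) by (1) removes this loss. The replacement changes neither the unrestricted estimator nor the number of estimating equations.

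### 4.3 Restricting a Fourth Curve

Theorem 3(i) applies to the local cubic estimator with any kernel, and its target may be any one of the four curves. The restriction there is an elliptic cone. The next example shows that the obstruction also occurs with ordinary bounds on derivatives.

**Example 2** *The correlation condition of Theorem 3(ii) holds in each of the following cases:*

*(a) the local cubic estimator at an interior point, for a suitable kernel satisfying Assumption 1;*

*(b) the uniform kernel at an endpoint, for a sufficiently high degree and four suitably chosen derivative orders.*

*In the corresponding Gaussian problems, one-sided bounds on the four coefficients admit no harmless adjustment.*

## 5 Conclusions

With centered estimating equations, the constrained local quadratic estimator can impose any true convex restriction without worsening, to first order, the estimate of any curve or linear combination of curves. In the Gaussian limit problem, no method extends this guarantee to all convex restrictions on four coefficients.

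Two questions are not settled here. Theorem 1 treats one linear combination at a time, and we do not know whether it extends to the probability of every symmetric convex set in three dimensions. We also do not know the exact value of $\Lambda_r$ for $r\ge4$.

## Appendix A: Proofs

### Proof of Lemma 1

Parametrize $l_n$ by $u=\sqrt NH(\beta-\beta^0)$. Both systems have the form $g_i-N^{-1/2}A_iu$, where $g_i=g_i(\beta^0)$. For (1), $A_i=w_i\pi(T_i)^\intercal$. For (2), $A_i$ is the diagonal part of that matrix. Since $S_n\xrightarrow{p}f(x)S$, which is positive definite,
$$N^{-1}\sum_iA_i=I,\qquad\max_i\|A_i\|=O_p(1),\qquad\sum_i\|A_i\|^2=O_p(N),\qquad N^{-1/2}\sum_ig_i=\widehat u.$$

Within the window, the residual in (1) at $\beta^0$ is $\sigma(X_i)e_i+O(h^d)$. Lyapunov's theorem and $\sqrt Nh^d\to0$ give $\widehat u\xrightarrow{d}N(0,\Sigma)$. The $j$th residual in (2) is $\sigma(X_i)e_i+m(x)\mathbf 1\{j\ge1\}+O(h)$. In both cases Assumption 2 and the weak law of large numbers give
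$$N^{-1}\sum_ig_ig_i^\intercal\xrightarrow{p}\Omega,\qquad\max_i\|g_i\|=O_p\big(N^{1/(2+\gamma)}\big)=o_p(\sqrt N).$$
The matrix $\Omega$ is positive definite, because $\Omega-\Sigma$ is positive semidefinite.

*Local expansion.* We follow Owen (1990). Put $x_i=N^{-1/2}(g_i-N^{-1/2}A_iu)$. Uniformly for $u$ and $\lambda$ in bounded sets,
$$\sum_i\log(1+\lambda^\intercal x_i)=\lambda^\intercal(\widehat u-u)-\tfrac12\lambda^\intercal\Omega\lambda+o_p(1).$$
The left side is concave in $\lambda$. With probability tending to one, it therefore has a stationary point $\lambda=\Omega^{-1}(\widehat u-u)+o_p(1)$. The weights $p_i=\{n(1+\lambda^\intercal x_i)\}^{-1}$ are feasible. They are optimal, because $\log v\le v-1$ gives $\sum_i\log\{np_i'(1+\lambda^\intercal x_i)\}\le0$ for any feasible $p'$. Hence, uniformly on bounded sets,
$$2l_n(u)=Q_n(u)+o_p(1),\qquad Q_n(u)=(\widehat u-u)^\intercal\Omega^{-1}(\widehat u-u).\tag{8}$$

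*Localization.* Suppose that $q_i=np_i$ are feasible at $u$ and $-\sum_i\log q_i\le M$. Then $\sum_i(q_i-1-\log q_i)\le M$. So all $q_i$ lie in a compact subinterval of $(0,\infty)$ depending only on $M$, and $\sum_i(q_i-1)^2\le C_M$. Feasibility says that
$$\Big(N^{-1}\sum_iq_iA_i\Big)u=N^{-1/2}\sum_iq_ig_i.$$
By the Cauchy–Schwarz inequality, the matrix is $I+O_p(N^{-1/2})$ and the right side is $O_p(1)$, uniformly over these weights. Thus, with probability tending to one, these pairs $(q,u)$ form a compact set, on which $u=O_p(1)$. Since $0\in\Theta_n$ and $l_n(0)=O_p(1)$, a minimizer exists with probability tending to one, and $\widetilde u=O_p(1)$.

Finally, $u^*=\Pi_{\Theta_n}^\Omega(\widehat u)$ is $O_p(1)$ because $0\in\Theta_n$. The projection inequality and (8) give
$$(\widetilde u-u^*)^\intercal\Omega^{-1}(\widetilde u-u^*)\le Q_n(\widetilde u)-Q_n(u^*)\le o_p(1).\qquad\blacksquare$$

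### Proof of Lemma 2

Write the projection as $(u,\,y_0+v\nu+w)$ with $w\perp\nu$. The outer normal gives $v\le su$. The projection inequality, tested at $(0,y_0)\in\Theta$, gives $(z-u)u+(\rho-v)v-\|w\|^2\ge0$. Hence
$$zu\ge u^2+v^2-\rho v.\tag{9}$$

If $u>t$, put $\tau=v/u\le s$. Dividing (9) by $u$,
$$z\ge(1+\tau^2)u-\tau\rho>(1+\tau^2)t-\tau\rho\ge z_+(\rho).$$
The last inequality also holds for $\tau<0$, since its left side is then at least $t\ge z_+(\rho)$.

If $u<-t$, then $\tau=v/u\ge s$, and division reverses (9):
$$z\le(1+\tau^2)u-\tau\rho<-(1+s^2)t-s\rho=z_-(\rho).$$
In both cases $(z,\rho)\notin B_s$. ∎

### Proof of Lemma 3

*Case 1: $R\le(1+s^2)t$.* Take $-R\le z\le\min(R,\,2t-R)$ and $\rho=\sqrt{R^2-z^2}$. Then $z\ge-R\ge z_-(\rho)$. Also
$$\rho^2=(R-z)(R+z)\le(2t-2z)\,2t.$$
Therefore
$$z\le t-\frac{\rho^2}{4t}=\min_{\tau\in\mathbb R}\{(1+\tau^2)t-\tau\rho\}\le z_+(\rho).$$
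This range of $z$ is $[-R,R]$ if $R\le t$, and has length $2t$ otherwise.

*Case 2: $R>(1+s^2)t$.* For $|u|\le t$, let
$$\lambda(u)=\sqrt{\frac{R^2}{1+s^2}-u^2}>st,\qquad (z,\rho)=\big(u-s\lambda(u),\ su+\lambda(u)\big).$$
Then $z^2+\rho^2=R^2$ and $\rho>0$. We have $z+s\rho=(1+s^2)u\ge-(1+s^2)t$, so $z\ge z_-(\rho)$. For $0\le\tau\le s$,
$$z+\tau\rho=(1+\tau s)u-(s-\tau)\lambda(u)\le t\{1+\tau^2-(s-\tau)^2\}\le(1+\tau^2)t,$$
so $z\le z_+(\rho)$. The whole arc thus lies in $B_s$. Since $\lambda(t)=\lambda(-t)$, the $z$ coordinates of its endpoints differ by $2t$. By continuity, every intermediate value is attained. ∎

### Proof of Theorem 1

An affine change of coordinates reduces the problem to $\theta=0\in\Theta$ and $\Sigma=I$.

**(i)** By rotation and scaling, take $a$ to be the first coordinate vector. Write points as $(z,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $U(z,y)$ be the first coordinate of the projection. We must show that $P(|U|\le t)\ge P(|z|\le t)$. For $d=1$ this follows from $|U|\le|z|$, so assume $d\ge2$. Steps 1 and 2 are valid in every dimension.

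*Step 1: reduction to polyhedra.* Write $\Theta$ as a decreasing intersection of polyhedra. The projections of a given point onto these polyhedra are bounded. Any cluster point belongs to $\Theta$ and is no farther from the given point than its projection onto $\Theta$. Hence the projections converge to the projection onto $\Theta$. By Fatou's lemma, an upper bound on $P(|U|>t)$ passes to the limit. We may therefore assume that $\Theta$ is a polyhedron.

*Step 2: decomposition into half-planes.* Let $\Theta_0=\{y:(0,y)\in\Theta\}$. This is a polyhedron containing the origin. If $y\in\Theta_0$, the projection fixes $(0,y)$ and is nonexpansive, so $|U(z,y)|\le|z|$.

Every other $y$ has a unique representation $y=y_0+\rho\nu$, where $y_0$ is its projection onto $\Theta_0$, $\rho>0$, and $\nu$ is a unit outer normal of $\Theta_0$ at $y_0$. Group these points according to the face of $\Theta_0$ that contains $y_0$ in its relative interior. If this face has codimension $k$ in $\mathbb R^{d-1}$, then $1\le k\le d-1$, and its normal cone has dimension $k$ and is orthogonal to it. Polar coordinates in that cone give
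$$dy=\rho^{k-1}\,d\rho\,d\nu\,dy_0,\tag{10}$$
with counting measure on any zero-dimensional factor. Since $0\in\Theta_0$, we have $\eta:=y_0^\intercal\nu\ge0$, and
$$\|(z,y)\|^2=\|y_0\|^2+2\eta\rho+z^2+\rho^2.\tag{11}$$

Write $\Theta$ as a finite system $b_jz+c_j^\intercal y\le\alpha_j$. The vector $\nu$ is a nonnegative combination of those $c_j$ whose inequalities are active at $(0,y_0)$. The same combination of the vectors $(b_j,c_j)$ is an outer normal $(-s,\nu)$ of $\Theta$ at $(0,y_0)$. The number $s$ depends on $(y_0,\nu)$ but not on $(z,\rho)$.

We treat each pair $(y_0,\nu)$ separately. The density is even in $z$, so after reflecting $z$ if necessary we may take $s\ge0$. Lemma 2 then gives $|U|\le t$ on $B_s$.

*Step 3: comparison on each semicircle.* Fix $(y_0,\nu)$ and change variables from $(z,\rho)$ to $(z,R)$, where $R^2=z^2+\rho^2$. Since $\rho\,d\rho\,dz=R\,dR\,dz$, equations (10) and (11) show that the measure on the half-plane is $R\,\omega_R(z)\,dz\,dR$, where
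$$\omega_R(z)=\rho^{k-2}\,\psi\big(\|y_0\|^2+R^2+2\eta\rho\big),\qquad\rho=\sqrt{R^2-z^2}.$$
Because $d\le3$, we have $k\le2$. Both factors are thus nonincreasing in $\rho$, so $\omega_R$ is even and nondecreasing in $|z|$.

If $R\le t$, Lemmas 2 and 3 give $|U|\le t$ on the whole semicircle. If $R>t$, they give $|U|\le t$ for $z$ in an interval $J$ of length $2t$. The sets $J\setminus[-t,t]$ and $[-t,t]\setminus J$ have equal length, and $\omega_R$ is at least $\omega_R(t)$ on the first and at most $\omega_R(t)$ on the second. In both cases,
$$\int_{-R}^R\mathbf 1\{|U|\le t\}\,\omega_R(z)\,dz\ge\int_{-R}^R\mathbf 1\{|z|\le t\}\,\omega_R(z)\,dz.$$
This inequality does not involve $s$, so no measurable choice of $s$ is needed. Integrating over $R$, $\nu$ and $y_0$, summing over faces, and adding the region $y\in\Theta_0$ proves (i).

**(ii)** In suitable orthonormal coordinates, $\Theta=\Theta'\times\mathbb R^{d-r}$ with $r\le3$. Split $Z=(Z',Z'')$ and $a=(a',a'')$ accordingly. The restricted and unrestricted errors are
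$$a'^\intercal\Pi^I_{\Theta'}(Z')+G\qquad\text{and}\qquad a'^\intercal Z'+G,$$
where $G=a''^\intercal Z''$ is centered normal, possibly degenerate, and independent of $Z'$. The function $v\mapsto P(|v+G|>t)$ is even and nondecreasing in $|v|$. Applying (i) to $Z'$ gives the result. ∎

### Proof of Theorem 2

In both stated cases $\Omega=\Sigma$. Each $\Theta_n$ contains zero and has rank at most three. For $0<t'<t$, choose a Lipschitz function $L$ with
$$\mathbf 1\{|v|>t\}\le L(v)\le\mathbf 1\{|v|>t'\}.$$
The functions $u\mapsto L(a^\intercal\Pi^\Sigma_{\Theta_n}(u))$ are bounded and have a common Lipschitz constant. Weak convergence is uniform over such a class. With $Z\sim N(0,\Sigma)$, Lemma 1 and Theorem 1 therefore give
$$P(|a^\intercal\widetilde u|>t)\le E\,L\big(a^\intercal\Pi^\Sigma_{\Theta_n}(Z)\big)+o(1)\le P(|a^\intercal Z|>t')+o(1).$$
Let $t'\uparrow t$. ∎

### Proof of Lemma 4

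A linear change of coordinates reduces the problem to $\Sigma=I$. Let $C$ be the constant in the hypothesis. Fix a unit vector $v\in\Theta$ and rational numbers $b<c$, and consider the event
$$\mathcal E=\{v^\intercal\delta<b,\ v^\intercal Z>c\}.$$
Take $\theta=Tv$ with $T>\max(b,0)$. The likelihood ratio with respect to $\theta=0$ is $\exp(Tv^\intercal Z-T^2/2)$, also when the rule is randomized. Hence
$$P_{Tv}(\mathcal E)\ge P_0(\mathcal E)\,e^{Tc-T^2/2}.$$
On $\mathcal E$ we have $|v^\intercal(\delta-Tv)|>T-b$. The hypothesis and the Gaussian tail bound give
$$P_{Tv}(\mathcal E)\le2C\,e^{-(T-b)^2/2}\le 2C\,e^{Tb-T^2/2}.$$
Letting $T\to\infty$ shows that $P_0(\mathcal E)=0$. A union over $b$, $c$ and a countable dense set of unit vectors in $\Theta$ proves (7).

For the projection, (7) is the projection inequality tested at $\delta+v\in\Theta$. ∎

### Proof of Theorem 3

**(i)** Choose coordinates in which $\Sigma=I$ and, after rescaling, $a$ is the first coordinate vector. Let $\Theta=\{(z,y):\|y\|\le z\}$. This cone is self-dual, so (7) says that $\delta-Z\in\Theta$. Write $Z=(z,y)$, $\rho=\|y\|$ and $\delta=(\delta_1,\delta')$. Then
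$$\delta_1\ge\|\delta'\|,\qquad\delta_1-z\ge\|\delta'-y\|.$$
Together with the triangle inequality, these give
$$\delta_1\ge M:=\max\{0,\ z,\ (z+\rho)/2\}.$$
The variable $M$ equals $z$ when $z>\rho$, zero when $z<-\rho$, and $(z+\rho)/2$ otherwise. At $\theta=0$ we have $E(z+\rho)^2=d$. Reflecting $z$ on the event $z<-\rho$, we obtain
$$E_0M^2-\frac d4=E_0\Big[\Big\{z^2-\frac{(z+\rho)^2}4-\frac{(z-\rho)^2}4\Big\}\mathbf 1\{z>\rho\}\Big]=\frac12E_0\big[(z^2-\rho^2)\mathbf 1\{z>\rho\}\big]>0.$$

**(ii)** Sums below run over $j=1,\dots,4$. Let $G_1,\dots,G_4$ be independent standard normal variables. Then
$$E\sum G_j^+=\frac4{\sqrt{2\pi}}=E\Big|\sum G_j\Big|.$$
The two survival functions therefore have the same integral. The first is strictly smaller near zero, because $\sum G_j^+$ has an atom of size $1/16$ there. Hence, for some $t_0>0$,
$$P\Big(\sum G_j^+>t_0\Big)>P\Big(\Big|\sum G_j\Big|>t_0\Big).\tag{12}$$

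Suppose that the four coordinates have correlations of absolute value at most $\epsilon<1/3$. By (7), $\delta=Z+\Sigma\lambda$, where $\lambda_1,\dots,\lambda_4\ge0$ and all other entries of $\lambda$ vanish. Put $\ell=\sum\lambda_j$. Since $\delta_j\ge0$ and $\delta_j\ge Z_j-\epsilon\ell$,
$$\sum\delta_j\ge\sum Z_j^+-4\epsilon\ell.$$
Summing the four coordinates of $\delta=Z+\Sigma\lambda$ also gives
$$\sum\delta_j\ge\sum Z_j+(1-3\epsilon)\ell.$$
Eliminating $\ell$,
$$\sum\delta_j\ge\frac{(1-3\epsilon)\sum Z_j^++4\epsilon\sum Z_j}{1+\epsilon}.$$
The right side does not depend on the rule. At $\theta=0$, along any sequence of admissible correlation matrices with $\epsilon\to0$, it converges in distribution to $\sum G_j^+$, while $\sum Z_j$ converges to $\sum G_j$. Neither limit has an atom at $\pm t_0$. The strict inequality (12) therefore persists for all sufficiently small $\epsilon$.

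Finally, a harmless adjustment would satisfy (7), by Lemma 4. In case (ii) this contradicts (3) directly. In case (i) it contradicts $E_0(a^\intercal\delta)^2\le a^\intercal\Sigma a$, which follows by integrating (3). ∎

### Proof of Theorem 4

Theorem 1 gives $\Lambda_r\le1$ for $r\le3$, and $\Theta=\mathbb R^d$ gives equality. Theorem 3(i) with $d=r$ gives the lower bound for $r\ge4$.

For the upper bound, split off the unrestricted coordinates as in the proof of Theorem 1(ii). They add the same variance to both mean squared errors. It is therefore enough to consider $Z=(z,y)\sim N(0,I_r)$, with $r\ge4$ and $0\in\Theta$, and the first coordinate $U$ of the projection. Put $V=(z+\|Z\|)/2$, so that $EV^2=(r+1)/4$. We show that, for each $t>0$,
$$P(|U|>t)\le\bar q:=P(V>t).\tag{13}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
$$q_s(\rho)=\Phi(z_-(\rho))+1-\Phi(z_+(\rho)).$$

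*Step 1: $Eq_s(\rho)\le\bar q$ when $\rho$ has the $\chi_{r-1}$ distribution.* Take $\rho=\|y\|$, so that $Eq_s(\rho)=P((z,\rho)\notin B_s)$. Given $\|Z\|=R$, the density of $z$ is proportional to $(R^2-z^2)^{(r-3)/2}$, which is even and nonincreasing in $|z|$. For $R>t$, among subintervals of $[-R,R]$ of length $2t$, the interval $[-R,2t-R]$ has the least probability. This interval is the event $V\le t$. For $R\le t$, the whole semicircle lies in $B_s$. Lemma 3 thus proves the claim. Taking $s=0$ also gives $P(|z|>t)\le\bar q$.

*Step 2: $q_s-\bar q$ changes sign at most once.* For $s=0$, $q_s$ is constant and at most $\bar q$. Let $s>0$. By (5), $z_-'=-s$ and $z_+'=-\tau^*$, where $\tau^*=\min\{s,\rho/(2t)\}$. Hence
$$q_s'(\rho)=\phi(z_-)\Big[\tau^*\exp\Big\{\tfrac12(z_+-z_-)(-z_+-z_-)\Big\}-s\Big].$$
The functions $\tau^*$, $z_+-z_-$ and $-z_+-z_-$ are nonnegative and nondecreasing in $\rho$. So the bracket is nondecreasing, and $q_s$ first decreases and then increases. Moreover $q_s(0)<P(|z|>t)\le\bar q$. The set $\{q_s>\bar q\}$ is therefore empty or a half-line $(\rho_0,\infty)$ with $\rho_0>0$.

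*Step 3: integration over the half-planes.* Apply Steps 1 and 2 of the proof of Theorem 1. Given $y\in\Theta_0$, the probability of $|U|>t$ is at most $P(|z|>t)\le\bar q$. Otherwise, condition on $(y_0,\nu)$. By (10) and (11), $z$ is standard normal and independent of $\rho$, and the density of $\rho$ is proportional to the $\chi_{r-1}$ density multiplied by
$$L(\rho)=\rho^{k-(r-1)}e^{-\eta\rho}.$$
This function is nonincreasing. If $\{q_s>\bar q\}=(\rho_0,\infty)$, then, with expectations under $\chi_{r-1}$,
$$E\{(q_s-\bar q)L\}\le L(\rho_0)\,E(q_s-\bar q)\le0.$$
If that set is empty, the left side is again nonpositive. By Lemma 2, the conditional probability of $|U|>t$ is at most $\bar q$. This proves (13), and integration over $t$ gives $EU^2\le(r+1)/4$. ∎

### Proof of Example 1

The set $\Theta_n$ is the nonnegative orthant. By symmetry of the kernel, $\Omega$ has no entries linking coordinate 1 with coordinates 0 and 2, so the slope can be omitted. Standardize the other two coordinates. Their unrestricted limits $Z_0,Z_2$ have correlation $c=-\sqrt5/3$, so $E(Z_0+Z_2)^2=2-2\sqrt5/3$.

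By Lemma 1, the constrained limit minimizes
$$(u_0-Z_0)^2+\frac{\{u_2-Z_2-c(u_0-Z_0)\}^2}{1+\kappa-c^2}$$
over $u_0,u_2\ge0$. Comparison with the feasible point $(Z_0^+,0)$ shows that $u_0\to Z_0^+$ as $\kappa\to\infty$. Given $u_0$, the minimizer in the other coordinate is $u_2=(G+cu_0)^+$, where $G=Z_2-cZ_0$ is independent of $Z_0$ and has variance $4/9$. By Fatou's lemma,
$$\liminf_{\kappa\to\infty}E(u_0+u_2)^2\ge E(Z_0^+)^2+P(Z_0<0)\,E(G^+)^2=\frac12+\frac19>0.6.\qquad\blacksquare$$

### Proof of Example 2

**(a)** Let $K$ be the equal mixture of the uniform densities on the inner set $\{|t|\le\epsilon\}$ and the outer set $\{1-\epsilon^4\le|t|\le1\}$. Its moments $\mu_j=\int t^jK$ satisfy
$$\mu_2=\tfrac12+\tfrac16\epsilon^2+O(\epsilon^4),\qquad\mu_4=\tfrac12+O(\epsilon^4),\qquad\mu_6=\tfrac12+O(\epsilon^4).$$
The correlations in $\Sigma$ are the cosines in $L^2$ between the functions $K\ell_j$, where $\ell_j$ is any positive multiple of $(S^{-1}\pi)_j$. Direct substitution gives the following orders as $\epsilon\to0$.

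| $\ell_j(t)$ | $\int K^2\ell_j^2$, inner set | $\int K^2\ell_j^2$, outer set |
|---|---|---|
| $\ell_0=\mu_4-\mu_2t^2$ | $\asymp\epsilon^{-1}$ | $\asymp1$ |
| $\ell_1=\mu_6t-\mu_4t^3$ | $\asymp\epsilon$ | $O(\epsilon^4)$ |
| $\ell_2=t^2-\mu_2$ | $\asymp\epsilon^{-1}$ | $\asymp\epsilon^{-4}$ |
| $\ell_3=\mu_2t^3-\mu_4t$ | $\asymp\epsilon$ | $\asymp1$ |

After normalization, $K\ell_0$ and $K\ell_1$ concentrate on the inner set, while $K\ell_2$ and $K\ell_3$ concentrate on the outer set. By the Cauchy–Schwarz inequality, the correlations of the pairs $(0,2)$ and $(1,3)$ tend to zero. The others vanish by parity.

**(b)** At a left endpoint with the uniform kernel, $\Sigma$ is proportional to the inverse of the Hilbert matrix. This inverse has entries $(-1)^{j+k}c_jc_k/(j+k+1)$ for positive constants $c_j$. The absolute correlation between coordinates $j$ and $k$ is therefore
$$\frac{\sqrt{(2j+1)(2k+1)}}{j+k+1}.$$
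The same formula holds at a right endpoint. For the four orders $0,J,J^2,J^3$, with degree $J^3$, all six correlations tend to zero as $J\to\infty$.

In either case, translating, rescaling and reflecting the coordinates turns four one-sided bounds into the restriction of Theorem 3(ii). ∎
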